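# On the computational threshold for multi-armed bandits with multiple plays and separated indices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pandelis and Teneketzis showed that the Gittins index rule is optimal for the β-discounted bandit problem with $m$ servers when the indices of different projects are separated by the factor $1-\beta$. We determine how far this separation can be relaxed before exact optimization becomes intractable. Consider finite-state projects with nonnegative rewards that vanish after $L$ plays, and let $\rho_L=(1-\beta)/(1-\beta^L)$. We show that separation by $\rho_L$ makes the index rule optimal. In contrast, for every fixed rational $\beta$, every $m\ge2$, every finite $L\ge3$ and every $\rho\in(\rho_L,1)$, it is PSPACE-complete to decide, under separation by $\rho$, whether the rule's first action is optimal. For unrestricted lifetimes, PSPACE-hardness holds for every $\rho\in(1-\beta,1)$. In that case it is also coNP-hard to decide whether the whole rule is optimal, even if a single pair of index values violates the original condition.

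**Key words:** Multi-armed bandits, multiple plays, Gittins index, computational complexity

## 1 Introduction

In the multi-armed bandit problem with multiple plays, $m$ servers are shared among $n$ independent projects. In each period $m$ distinct projects are operated. Each of them yields a reward and makes a Markov transition, while the others keep their states. The objective is to maximize the expected sum of rewards, discounted by a factor $\beta\in(0,1)$.

For $m=1$, Gittins and Jones (1974) proved that it is optimal to operate a project with the largest index

$$\nu_i(x)=\sup_{\tau\ge1}\frac{E\{\sum_{l<\tau}\beta^lR_i(x_i(l))\mid x_i(0)=x\}}{E\{\sum_{l<\tau}\beta^l\mid x_i(0)=x\}}.$$

Here $x_i(l)$ is the state of project $i$ after $l$ plays, $R_i$ is its reward function, and $\tau$ ranges over its stopping times. For $m\ge2$, the *Gittins index rule* operates $m$ projects with the largest indices. It need not be optimal (Ishikida (1992)).

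Pandelis and Teneketzis (1999) proved that the rule is optimal if the index levels of different projects are separated by the factor $1-\beta$. For deterministic projects with finite lifetimes they relaxed the factor to $(1-\beta)/(1-\beta^T)$, where $T$ is the sum of all lifetimes. They left open the problem of finding a necessary and sufficient condition. Separation conditions were also used for channel allocation by Lott and Teneketzis (2000). Without separation, Glazebrook and Wilkinson (2000) constructed index-based policies that are nearly optimal when the discount rate is small.

Lower bounds are known for neighboring models. Papadimitriou and Tsitsiklis (1999) proved PSPACE-hardness for restless bandits, in which idle projects also move. Moseley et al. (2026) proved #P-hardness for the nonpreemptive scheduling of stochastic jobs on parallel machines, and Hwang (2026) obtained it for two machines. We know of no earlier lower bound for bandits with separated indices.

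One might expect that a slightly weaker separation would call for only a slight correction of the index rule. We show that this is false unless P = PSPACE. For projects of lifetime at most $L$, put

$$\gamma_L=\sum_{0\le l<L}\beta^l,\qquad \rho_L=\frac1{\gamma_L}=\frac{1-\beta}{1-\beta^L},\qquad \rho_\infty=1-\beta .$$

Our results concern finite-state projects with nonnegative rewards and any fixed $m\ge2$. In (ii) and (iii), $\beta$ is any fixed rational discount factor.

(i) For $2\le L\le\infty$, separation by $\rho_L$ makes the index rule optimal (Theorem 1). Thus the sum of the lifetimes can be replaced by their maximum. The case $L=\infty$ is due to Pandelis and Teneketzis.

(ii) For $3\le L\le\infty$ and any $\rho\in(\rho_L,1)$, finding an optimal first action under separation by $\rho$ is PSPACE-hard (Theorem 2). This is our main result. The projects used have a bounded number of states and nonincreasing rewards, and each tosses at most one fair coin.

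(iii) For unrestricted lifetimes and any $\rho\in(1-\beta,1)$, deciding whether the index rule is optimal under separation by $\rho$ is coNP-hard. This holds even when only one pair of values is not separated by $1-\beta$ (Theorem 3).

Section 2 treats the problem up to the threshold $\rho_L$, and Section 3 treats it beyond the threshold. Section 4 applies the construction to the question of a necessary and sufficient condition. Section 5 concludes.

## 2 The bandit problem up to the threshold

### 2.1 Problem formulation

**Problem Q1.** There are $n$ projects and $m$ servers, $2\le m<n$. Each project is a finite Markov chain with a given initial state and nonnegative rewards, and the chains are independent. At each time $t=0,1,\ldots$ a policy selects $m$ distinct projects on the basis of the states observed so far. We seek a policy that maximizes the expected $\beta$-discounted reward.

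The *concave envelope* of project $i$ is the nonincreasing process

$$\bar Z_i(l)=\min_{s\le l}\nu_i(x_i(s)).$$

A *level* of a project is a value that its envelope takes with positive probability. For $2\le L\le\infty$ and $0<\rho<1$ we consider two conditions.

**(T$_L$)** Every project yields zero reward after its first $L$ plays. For $L=\infty$ this is no restriction.

**(S$_\rho$)** Any levels $u,v$ of two different projects satisfy $\min(u,v)\le\rho\max(u,v)$.

Condition (S$_{1-\beta}$) is condition (R1′) of Pandelis and Teneketzis (1999), with ties between positive levels of different projects excluded. Example 2 below shows why we exclude them.

### 2.2 Preliminaries

We first treat deterministic, nonincreasing rewards. A schedule is *greedy* if it always operates $m$ projects with the highest current rewards.

**Lemma 1.** *Let project $i$ have deterministic rewards $z_i(0)\ge z_i(1)\ge\cdots\ge0$, with $z_i(l)=0$ for $l\ge L$. Suppose that any rewards $u,v$ of two different projects satisfy $\min(u,v)\le\rho_L\max(u,v)$. Then every greedy schedule is optimal.*

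*Proof.* Ties between projects occur only at zero, so all greedy schedules earn the same amount. Break ties by project number. A state is a vector $y$ of play counts. Let $r_i(y)=z_i(y_i)$, let $G(y)$ be the greedy reward from $y$, and let $e_i$ be the $i$th unit vector. We claim that

$$r_i(y)+\beta G(y+e_i)\ge r_j(y)+\beta G(y+e_j)\quad\text{if } r_i(y)>r_j(y). \tag{1}$$

Let $y^t$ be the greedy trajectory from $y$, and let $S_t$ be its action at time $t$. Let $q_t$ be the $(m+1)$th highest current reward at $y^t$. The sequence $q_t$ is nonincreasing.

The greedy trajectory from $y+e_i$ has the form $y^t+e_{i_t}$, with $i_0=i$. Indeed, writing $v_t=r_{i_t}(y^t)$, there are two cases.

*Case 1:* $i_t\notin S_t$. Both trajectories operate $S_t$. Hence $i_{t+1}=i_t$ and $v_{t+1}=v_t\le q_t$.

*Case 2:* $i_t\in S_t$. The second trajectory operates $S_t\setminus\{i_t\}$ and one more project, $i_{t+1}$. This is either $i_t$ or the best project outside $S_t$. We have $q_t\le v_{t+1}\le v_t$, and $v_{t+1}=q_t$ if $i_{t+1}\ne i_t$.

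In both cases the reward of the second trajectory at time $t$, minus that of the first, is $v_{t+1}-v_t$. Therefore

$$r_i(y)+\beta\,[G(y+e_i)-G(y)]=(1-\beta)\sum_{t\ge0}\beta^tv_t .$$

Define $j_t$ and $v'_t$ in the same way, starting from $j$. We must show that $\sum_t\beta^t(v_t-v'_t)\ge0$.

If $v_t=v'_t$, then either $i_t=j_t$ or both values are zero, and the two sequences agree from then on. Since $v_0>v'_0$, every maximal interval $a<t\le a+h$ on which $v_t<v'_t$ is preceded by a time $a$ with $v_a>v'_a$. Here $h$ may be infinite. We have $i_a\ne j_a$, so $v'_a\le\rho_Lv_a$.

Since $v_{a+1}<v'_{a+1}\le v'_a<v_a$, Case 2 applies to $i_a$, and $v_{a+1}\ge q_a$. The two cases and the monotonicity of $q_t$ now give $v_{t+1}\ge q_t$ for all $t\ge a$. Thus $v'_{t+1}>q_t$ for $a\le t<a+h$. This forces $j_t\in S_t$ and $j_{t+1}=j_t$. So $v'_a,\ldots,v'_{a+h}$ are successive positive rewards of one project, and $h+1\le L$. It follows that

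$$\sum_{t=a}^{a+h}\beta^t(v_t-v'_t)\ge\beta^a(v_a-\gamma_Lv'_a)\ge0.$$

These blocks of times are disjoint and contain all negative terms. This proves (1).

Now consider any action $S$ at a state $y$, followed by greedy play. Suppose that $j\in S$, $i\notin S$ and $r_i(y)>r_j(y)$. Applying (1) at $y+\sum_{k\in S\setminus\{j\}}e_k$ shows that replacing $j$ by $i$ does not lower the total reward. Finitely many replacements produce a greedy action. Hence the bounded function $G$ satisfies the dynamic programming equation and is the optimal value. ■

We also use the following standard property of the envelope. It is the prevailing-charge argument of Weber (1992), applied to each project separately. See also Ishikida (1992) and equations (20)–(21) of Pandelis and Teneketzis (1999).

**Lemma 2.** *Under any policy, replacing the rewards by their concave envelopes does not lower the expected discounted reward. It leaves that reward unchanged if the policy always operates every project whose index exceeds its envelope.*

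### 2.3 Optimality of the Gittins index rule

**Theorem 1.** *Let $2\le L\le\infty$. Under (T$_L$) and (S$_{\rho_L}$), the Gittins index rule is optimal for Problem Q1.*

*Proof.* We follow the envelope reduction of Pandelis and Teneketzis. We show by induction on time that the rule operates every project whose index exceeds its envelope, and that it operates $m$ projects with the highest envelopes. At time 0 indices and envelopes coincide.

Suppose that the index of project $i$ exceeds its envelope at time $t+1$. By the induction hypothesis $i$ was operated at time $t$, and that play did not change its envelope. The envelope is positive, because after an index of zero all rewards vanish.

By separation, this envelope strictly exceeds the envelopes of the $n-m$ projects idle at time $t$, and those envelopes equal their indices. So at time $t+1$ project $i$ belongs to every set of $m$ best projects, whether we rank by index or by envelope. On projects whose index equals their envelope the two rankings agree. This completes the induction.

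By Lemma 1, the rule maximizes the discounted envelope reward for every realization. Lemma 2 now gives the result. ■

### 2.4 Discussion

The first example shows that $\rho_L$ is the best constant for the index rule. It also supplies the only kind of decision that our lower bounds need.

**Example 1.** Let $m-1$ projects each pay one large reward, with these rewards well separated. Project $B$ pays $b$ once, and project $C$ pays $c<b$ in each of its first $L$ plays. The index rule earns $b+\beta\gamma_Lc$ from $B$ and $C$. Starting $C$ at time 0 and operating $B$ at time 1 earns $\beta b+\gamma_Lc$. The gain is

$$(1-\beta)(\gamma_Lc-b), \tag{2}$$

which is positive exactly when $c/b>\rho_L$.

**Example 2.** Take $m=2$ and the reward sequences $(1,0,\ldots)$, $(1,0,\ldots)$ and $(1,1,0,\ldots)$. Unequal levels are separated by every factor. Nevertheless, breaking the initial tie in favor of the first two projects earns $2+\beta+\beta^2$, while $2+2\beta$ is attainable.

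## 3 The bandit problem beyond the threshold

### 3.1 Problem formulation

Fix a rational $\beta$ and values of $m$, $L$ and $\rho$.

**Problem Q2.** The input is an instance of Q1 that satisfies (T$_L$) and (S$_\rho$), with rational data written in binary. Decide whether some optimal policy begins with the action of the Gittins index rule (ties broken by project number).

For $\rho\le\rho_L$ the answer is always yes. The optimal action can then be found in polynomial time, since the indices can (see Varaiya et al. (1985)).

For $\rho>\rho_L$ we reduce from the following PSPACE-complete problem (Stockmeyer and Meyer (1973)): decide the truth of a fully quantified Boolean formula whose matrix is a conjunction of clauses with three literals each. The reduction has two steps. We first evaluate the formula by a scalar recursion. We then construct a bandit in which this recursion gives the difference in value between two patterns of server availability.

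### 3.2 Preliminaries

Call a project *deteriorating* if its reward never increases along a transition. Its index and its envelope then equal its current reward. All instances constructed below consist of deteriorating projects. They include $m$ null projects, which always pay zero, so that servers can in effect idle.

**Lemma 3.** *In such an instance, suppose that the current rewards of projects $i$ and $j$ satisfy $r_j<(1-\beta)^2r_i$. Then no optimal action operates $j$ without operating $i$.*

*Proof.* Let $\pi$ begin with such an action. Let $\sigma\in\{1,2,\ldots,\infty\}$ be the first time at which it operates $i$. Define a randomized policy that simulates $\pi$, with these changes:

- At time 0 it operates $i$ in place of $j$.
- At time $\sigma$ it idles in place of operating $i$, and reports to $\pi$ the transition of $i$ seen at time 0.
- It replaces all later plays of $j$ by idling. All transitions of $j$ reported to $\pi$ are drawn from an independent copy of that project.

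The expected gain over $\pi$ is at least $r_iE(1-\beta^\sigma)-r_j/(1-\beta)$. This is at least $(1-\beta)r_i-r_j/(1-\beta)>0$. Randomization does not increase the optimal value of a finite discounted decision process, so $\pi$ is not optimal. ■

We now define the recursion. Let $\xi_1,\ldots,\xi_N$ be independent fair bits, and let $E_i$ denote averaging over $\xi_i$. A *program* is a sequence of instructions $I_1,\ldots,I_K$. It defines functions of the bits backwards from $F_{K+1}=0$:

$$F_k=\begin{cases}
-F_{k+1}, & I_k=\mathrm{pass},\\
-E_iF_{k+1}, & I_k=\mathrm{toss}(i),\\
w\xi_i-F_{k+1}, & I_k=\mathrm{read}(i,w),\\
-\max(F_{k+1},h), & I_k=\mathrm{choose}(h).
\end{cases}\tag{3}$$

The parameters $w,h$ are rational. We require that each bit be tossed once and read twice, with both reads after the toss. Consequently $F_k$ depends only on the bits tossed by $I_1,\ldots,I_{k-1}$.

Representing quantifiers by coins goes back to Papadimitriou (1985). A related encoding of quantifiers in value functions appears in Fearnley et al. (2020). The first step of the next proof is the usual reduction to quantified subset sum; see Travers (2006).

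**Lemma 4.** *From a quantified formula $\Phi$ one can compute in polynomial time a program with $I_1=\mathrm{choose}(h_1)$ such that the constant $F_2$ is greater than $h_1$ if $\Phi$ is true, and less than $h_1$ if $\Phi$ is false.*

*Proof.* Let $\sigma_j$ be the number of true literals in clause $j$. The clause holds if and only if $\sigma_j+y_j+y'_j=3$ for some bits $y_j,y'_j$. The left side lies between 0 and 5. Hence all these equations hold if and only if

$$\sum_j6^j(\sigma_j+y_j+y'_j-3)=0.$$

Quantify the new bits existentially, innermost. Then $\Phi$ is equivalent to

$$Q_1\xi_1\cdots Q_N\xi_N\,[U=T],\qquad U=\sum_iw_i\xi_i,$$

where each $Q_i$ is a quantifier and $w_i,T$ are integers of polynomial length.

We build the program by placing instructions at its front, one at a time. Let $F$ be the function at the current front, initially 0. Placing a pass and then $\mathrm{read}(i,w)$ adds $w\xi_i$ to $F$.

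First add $2U$ and place $\mathrm{choose}(2T)$. This gives $F=-U-T-|U-T|$. Next add $U$ and place $\mathrm{choose}(-T-1)$. This gives

$$F=T+\min(|U-T|,1).$$

Each bit has now been read twice.

Say that $F$ *encodes* a $\{0,1\}$-valued function $\psi$ if $F=\alpha+\delta\psi$ for known constants $\alpha$ and $\delta>0$. The present $F$ encodes $[U\ne T]$. If $F$ encodes $\psi$, then a pass gives $(-\alpha-\delta)+\delta(1-\psi)$, which encodes $\neg\psi$. Placing instead $\mathrm{toss}(i)$ and then $\mathrm{choose}(-\alpha-\delta/2)$ gives

$$\alpha+\delta\min(E_i\psi,\tfrac12)=\alpha+\tfrac{\delta}{2}\,[\exists\xi_i\,\psi].$$

Negate once, and then eliminate $\xi_N,\ldots,\xi_1$ in turn, using $\forall=\neg\exists\neg$. This tosses each bit once and ends with $F=\alpha+\delta[\Phi]$. Finally place $\mathrm{choose}(\alpha+\delta/2)$. The program has $O(N)$ instructions, and its parameters have polynomial length. ■

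### 3.3 Construction of the projects

Assume $3\le L<\infty$ and $\rho_L<\rho<1$. Fix a rational $\varepsilon>0$ such that

$$\varepsilon(L+5/\beta)\le1,\qquad 2m\varepsilon<(1-\beta)^2(\beta-\varepsilon),\qquad(1+\varepsilon)\rho_L\le\rho. \tag{4}$$

**Jobs.** A *job* of length $p$ consists of $p$ successive plays of one project, all with the same reward. A policy may interrupt it. Given the program of Lemma 4, we form a list of jobs. The list begins with $m-1$ jobs of length 1. For $k=1,\ldots,K$ it continues with *stage $k$*, which consists of the following jobs, in order:

- $B_k$, of length 1 and reward $b_k$;
- $C_k$, of length $L$ and reward $c_k$;
- $m-2$ *padding jobs*, each of length $L-1$;
- $D_k$, of length $L-3$ and reward $d_k$.

When $L=3$, the job $D_k$ is empty but keeps its position in the list.

For each bit $\xi_i$, the three jobs $B_k$ whose instructions toss or read $\xi_i$ form one project, in list order. Its first transition draws $\xi_i$ and records it in the state. Every other nonempty job is a project by itself. After its last job a project pays zero. Thus (T$_L$) holds, and each project has at most $\max(L+1,6)$ states.

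**Rewards.** The *nominal reward* of the $p$th job of the list is $\varepsilon^p$. Let $s_k$ be the nominal reward of $B_k$. Let $M\ge1$ be the least integer bounding the absolute values of the program's parameters. Put

$$t_k=(k-1)(L-1)-1,\qquad u_k=(1-\beta)\beta^{t_k},\qquad\eta=\varepsilon^2u_Ks_K/M.$$

Every job pays its nominal reward, except as specified in (5) and (7) below. In particular,

$$d_k\le\varepsilon^2s_k,\qquad s_{k+1}\le\varepsilon^3s_k .$$

If $I_k=\mathrm{read}(i,w)$, set

$$b_k=s_k+\eta w\xi_i/u_k. \tag{5}$$

This is a function of the state of the project that contains $B_k$.

The remaining rewards are defined backwards, together with constants $a_k$, starting from $a_{K+1}=0$. If $I_k$ is not a choose instruction, then $c_k=\varepsilon s_k$ and we set

$$a_k=u_k(s_k+\beta\gamma_Lc_k-\beta^2\gamma_{L-3}d_k)-a_{k+1}. \tag{6}$$

If $I_k=\mathrm{choose}(h)$, define $c_k$ and $a_k$ by

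$$\gamma_Lc_k=s_k+\beta\gamma_{L-3}d_k+\frac{a_{k+1}+\eta h}{\beta u_k},\qquad a_k=(1+\beta)u_ks_k+\eta h. \tag{7}$$

In this case we call $(B_k,C_k)$ a *close pair*. All these numbers can be computed in polynomial time.

**Lemma 5.** *Every close pair satisfies $|\gamma_Lc_k-b_k|\le\varepsilon b_k$. For any other two jobs, the reward of the later one is at most $2\varepsilon$ times that of the earlier one, whatever the bits. Hence the projects are deteriorating and (S$_\rho$) holds.*

*Proof.* Note that $u_k$ is decreasing and $\eta M\le\varepsilon^2u_ks_k$. Backward induction gives $|a_k|\le4u_ks_k$. Indeed, $|a_k|/(u_ks_k)$ is at most $1+L\varepsilon+L\varepsilon^2+4\varepsilon^3\le4$ in (6), and at most $2+\varepsilon^2$ in (7). For a close pair, $b_k=s_k$ and

$$|\gamma_Lc_k-s_k|\le\Big(L\varepsilon^2+\frac{4\varepsilon^3+\varepsilon^2}{\beta}\Big)s_k\le\varepsilon s_k .$$

By (4), it follows that

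$$\varepsilon\le\frac{1-\varepsilon}{L}\le\frac{c_k}{b_k}\le(1+\varepsilon)\rho_L\le\rho .$$

In particular, $c_k$ is at least its nominal value. In (5) we have $|b_k-s_k|\le\varepsilon s_k$. So two consecutive jobs that do not form a close pair have reward ratio at most $\varepsilon(1+\varepsilon)/(1-\varepsilon)\le2\varepsilon$. The bound for nonconsecutive jobs follows by multiplying ratios. Finally, $2\varepsilon<(1-\beta)^2<\rho$. ■

Call a job *available* if it is the first unfinished job of its project. Lemmas 3 and 5 imply the following property.

**(O)** An optimal action operates the first $m$ available jobs of the list, or all of them if there are fewer. The only possible exception occurs when the $m$th and $(m+1)$th available jobs form a close pair $(B_k,C_k)$. Then $C_k$ may replace $B_k$.

We distinguish two ways of entering stage $k$, for $1\le k\le K+1$. In both, no job of stage $k$ or later has been operated, all earlier $B$ jobs are finished, and exactly $m-1$ earlier jobs are unfinished.

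- *Narrow entry.* The time is $t_k+1$, and each of these $m-1$ jobs has one play left.
- *Wide entry.* The time is $t_k$. One of these jobs has three plays left, and the others have two.

The initial state is a narrow entry to stage 1. By (O), an optimal policy finishes the $m-1$ earlier jobs without interruption.

**Lemma 6.** *From an entry to stage $k\le K$, an optimal policy runs the jobs of that stage without interruption. The padding jobs start at time $t_k+2$. The other starting times, and the entry to stage $k+1$, are given by one of the following rows. Row 3 can occur only if $I_k$ is a choose instruction.*

| Row | Entry | $B_k$ | $C_k$ | $D_k$ | Next entry |
|---|---|---|---|---|---|
| 1 | wide | $t_k$ | $t_k+1$ | $t_k+3$ | narrow |
| 2 | narrow | $t_k+1$ | $t_k+2$ | $t_k+2$ | wide |
| 3 | narrow | $t_k+2$ | $t_k+1$ | $t_k+3$ | narrow |

*Proof.* *Case 1: narrow entry.* One server is free at time $t_k+1$, and all are free of earlier jobs at time $t_k+2$.

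If $B_k$ is operated at time $t_k+1$, then (O) forces row 2. At time $t_{k+1}=t_k+L-1$, the job $D_k$ is finished, $C_k$ has three plays left, and each padding job has two. This is a wide entry.

Otherwise $(B_k,C_k)$ is a close pair and $C_k$ is operated at time $t_k+1$. By (O), the jobs operated at time $t_k+2$ are $B_k$, $C_k$ and the padding jobs. Then $D_k$ takes the place of $B_k$. At time $t_{k+1}+1=t_k+L$, the job $D_k$ is finished, and $C_k$ and the padding jobs each have one play left. This is row 3.

*Case 2: wide entry.* One server is free at times $t_k$ and $t_k+1$. Another $m-2$ become free at time $t_k+2$, and the last at time $t_k+3$. If $B_k$ is operated at time $t_k$, then (O) forces row 1, which ends in the same way as row 3.

It remains to exclude operating $C_k$ at time $t_k$ when the pair is close. If $B_k$ follows at time $t_k+1$, exchanging the two plays leads to the same state and earns more, since $b_k>c_k$. Otherwise $B_k$ waits at least until time $t_k+2$. By Lemma 5, the reward from stages $k,\ldots,K$ is then at most

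$$\beta^{t_k}\Big(\beta^2b_k+\gamma_Lc_k+\frac{2m\varepsilon b_k}{1-\beta}\Big).$$

Row 1 earns at least $\beta^{t_k}(b_k+\beta\gamma_Lc_k)$. Since $\gamma_Lc_k\le(1+\varepsilon)b_k$, its advantage is at least

$$\beta^{t_k}b_k\Big((1-\beta)(\beta-\varepsilon)-\frac{2m\varepsilon}{1-\beta}\Big),$$

which is positive by (4). ■

### 3.4 Hardness of optimal allocation

Let $V_k^{\rm w}$ and $V_k^{\rm n}$ be the optimal expected rewards from stages $k,\ldots,K$ after a wide and a narrow entry, respectively, discounted to time 0. They are functions of the bits tossed before stage $k$, and both vanish for $k=K+1$. Put $\Delta_k=V_k^{\rm w}-V_k^{\rm n}$.

**Lemma 7.** *For $k=1,\ldots,K+1$ we have $\Delta_k=a_k+\eta F_k$.*

*Proof.* The identity holds for $k=K+1$. Assume it for $k+1$. Let $J_1,J_2,J_3$ be the discounted rewards from the jobs of stage $k$ in the three rows of Lemma 6. The padding jobs contribute equally to all three, so

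$$\begin{aligned}
J_1-J_2&=u_k(b_k+\beta\gamma_Lc_k-\beta^2\gamma_{L-3}d_k),\\
J_3-J_2&=\beta u_k(\gamma_Lc_k-b_k-\beta\gamma_{L-3}d_k),\\
J_1-J_3&=(1+\beta)u_kb_k .
\end{aligned}\tag{8}$$

*Case 1: $I_k$ is not a choose instruction.* Let $E$ denote $E_i$ if $I_k=\mathrm{toss}(i)$, and the identity otherwise. Lemma 6 gives

$$V_k^{\rm w}=J_1+EV_{k+1}^{\rm n},\qquad V_k^{\rm n}=J_2+EV_{k+1}^{\rm w}.$$

By (6) and (8),

$$\Delta_k=J_1-J_2-E\Delta_{k+1}=a_k+u_k(b_k-s_k)-\eta EF_{k+1}.$$

This equals $a_k+\eta F_k$ by (3) and (5).

*Case 2: $I_k=\mathrm{choose}(h)$.* Now

$$V_k^{\rm w}=J_1+V_{k+1}^{\rm n},\qquad V_k^{\rm n}=\max(J_2+V_{k+1}^{\rm w},\,J_3+V_{k+1}^{\rm n}).$$

By (7) and (8),

$$J_3-J_2=a_{k+1}+\eta h,\qquad J_1-J_2=a_k+a_{k+1}. \tag{9}$$

Therefore

$$\Delta_k=J_1-J_2-\max(\Delta_{k+1},J_3-J_2)=a_k-\eta\max(F_{k+1},h)=a_k+\eta F_k .$$

■

**Theorem 2.** *Fix a rational $\beta\in(0,1)$, an integer $m\ge2$, a lifetime $3\le L\le\infty$ and $\rho\in(\rho_L,1)$. Then Problem Q2 is PSPACE-hard, and so is the computation of an optimal first action. This holds even for deteriorating projects with a bounded number of states, each tossing at most one fair coin. For finite $L$, Problem Q2 is PSPACE-complete.*

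*Proof.* Since $\rho_L$ decreases to $1-\beta$, the case $L=\infty$ follows from the case of a sufficiently large finite $L$. So let $L$ be finite.

Given $\Phi$, construct the program of Lemma 4 and the instance of Section 3.3. By Lemma 6, an optimal policy begins with row 2 or row 3 of stage 1. The first action of row 2 is that of the Gittins index rule, and the first action of row 3 is different. By Lemma 7 and (9), the value of row 2 minus that of row 3, each continued optimally, is

$$\Delta_2-(J_3-J_2)=\eta(F_2-h_1).$$

By Lemma 4, the optimal first action is unique, and it is the action of the index rule exactly when $\Phi$ is true. This proves both hardness assertions.

For membership in PSPACE, merge the states of a project after $L$ plays into one exhausted state. An action that uses only exhausted projects earns nothing and changes nothing. As rewards are nonnegative, such actions can be omitted from the dynamic programming equation until all projects are exhausted. The resulting recursion has depth at most $nL$.

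If $D$ is a common denominator of the data and $\beta$, every value in the recursion has a denominator dividing $D^{(n+1)nL}$ and is at most $nL$ times the largest reward. So the values have polynomial length, and depth-first evaluation uses polynomial space. ■

## 4 An application: Recognizing optimality of the Gittins index rule

Theorem 2 concerns the optimal action and uses many close pairs. The question left open by Pandelis and Teneketzis concerns optimality of the whole rule. For that question one close pair already causes hardness.

**Theorem 3.** *Fix a rational $\beta\in(0,1)$, an integer $m\ge2$ and $\rho\in(1-\beta,1)$. With no bound on lifetimes, it is coNP-hard to decide whether the Gittins index rule is optimal for an instance satisfying (S$_\rho$). This holds even for deteriorating projects with only one pair of levels violating (S$_{1-\beta}$).*

*Proof.* Choose a finite $L\ge3$ with $\rho_L<\rho$, and choose $\varepsilon$ as in (4). Let $\varphi$ be a conjunction of three-literal clauses in independent fair bits $\xi_i$. Form the following list of jobs.

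1. There are first $m-2$ jobs, each longer than the largest possible total length of the jobs below.
2. Next comes a job of length 7.
3. Each clause, with literal values $\ell_1,\ell_2,\ell_3\in\{0,1\}$, contributes nine jobs of lengths
$$2-\ell_1,\ \ 2-\ell_2,\ \ 2-\ell_3,\ \ 2,\ \ 8,\ \ 2-\ell_1,\ \ 2-\ell_2,\ \ 2-\ell_3,\ \ 10 .$$
4. Last come a job of length 6, a job $B$ of length 1, and a job $C$ of length $L$.

The jobs whose lengths depend on $\xi_i$ form one project, in list order, and its first transition draws $\xi_i$. Every other job is a project by itself. The $p$th job pays $\varepsilon^p$, except that $C$ pays $c=(1+\varepsilon)\rho_Lb$, where $b$ is the reward of $B$. The instance has polynomial size and the stated separation. By Lemma 3, property (O) holds with $(B,C)$ as the only close pair.

Until a server becomes free for $B$, every optimal policy therefore follows the index rule. The first $m-2$ jobs occupy $m-2$ servers throughout. The other two servers take the remaining jobs in list order, provided each is available when its turn comes.

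Let $g$ be the absolute difference between the times at which these two servers finish the jobs assigned so far. Assigning a job of length $p$ changes $g$ to $|g-p|$. Before the first clause, $g=7$. With $\sigma=\ell_1+\ell_2+\ell_3$, the jobs of a clause change $g$ as follows.

| Initial $g$ | Three literal jobs | Length 2 | Length 8 | Three literal jobs | Length 10 |
|---|---|---|---|---|---|
| 7, with $\sigma\ge1$ | $1+\sigma$ | $\sigma-1$ | $9-\sigma$ | 3 | 7 |
| 7, with $\sigma=0$ | 1 | 1 | 7 | 1 | 9 |
| 9 | $3+\sigma$ | $1+\sigma$ | $7-\sigma$ | 1 | 9 |

Each literal job is shorter than the current $g$. It is therefore finished when the next job of the list starts, so every job is indeed available at its turn.

After the job of length 6, we have $g=1$ if the bits satisfy $\varphi$, and $g=3$ otherwise. If $g=1$, we are in the situation of Example 1. By (2), starting $C$ before $B$ gains $(1-\beta)\varepsilon b>0$.

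If $g=3$, the index rule is optimal from that point on. Delaying $B$ by one period only exchanges it with a play of $C$, which pays less. Delaying it longer earns at most $\beta^2b+\gamma_Lc$ from the pair. This is less than $b+\beta\gamma_Lc$, because $\varepsilon<\beta$.

Every assignment of the bits has positive probability. Hence the index rule is optimal if and only if $\varphi$ is unsatisfiable. ■

Unless P = NP, therefore, no condition that can be checked in polynomial time is both necessary and sufficient for optimality of the rule on a given instance.

## 5 Conclusions

For lifetimes $3\le L\le\infty$, the constant $\rho_L$ marks both the limit of the separation guarantee for the Gittins index rule and, unless P = PSPACE, the limit for every polynomial-time exact allocation rule. In particular, under that assumption the factor $1-\beta$ of Pandelis and Teneketzis cannot be improved by any other efficiently computable index or lookahead scheme.

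The hardness in Theorem 2 comes from the gradual arrival of information. Up to the threshold, one policy is optimal for every realization of a deteriorating instance. The hard instances would also be easy if their coins were shown in advance, since Lemma 6 would reduce them to a dynamic program with two states per stage.

Our lower bounds concern exact optimality. The differences in value that they use are exponentially small, and they do not rule out efficient approximation. We have not determined the complexity beyond the threshold for $L=2$, or for general deterministic projects.

## References

[1] Fearnley J, Ibsen-Jensen R, Savani R (2020) One-clock priced timed games are PSPACE-hard. arXiv:2001.04458

[2] Gittins JC, Jones DM (1974) A dynamic allocation index for the sequential design of experiments. In: Gani J, Sarkadi K, Vincze I (eds.) Progress in statistics, vol. 1, pp. 241–266

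[3] Glazebrook KD, Wilkinson DJ (2000) Index-based policies for discounted multi-armed bandits on parallel machines. The Annals of Applied Probability 10:877–896

[4] Hwang J (2026) A QPTAS for stochastic scheduling of Bernoulli jobs. arXiv:2610.11481

[5] Ishikida T (1992) Informational aspects of decentralized resource allocation. Ph.D. Thesis, University of California, Berkeley

[6] Lott C, Teneketzis D (2000) On the optimality of an index rule in multichannel allocation for single-hop mobile networks with multiple service classes. Probability in the Engineering and Informational Sciences 14:259–297

[7] Moseley B, Pruhs K, Uetz M, Zhou R (2026) Minimizing completion times of stochastic jobs on parallel machines is hard. arXiv:2601.17425

[8] Pandelis DG, Teneketzis D (1999) On the optimality of the Gittins index rule for multi-armed bandits with multiple plays. Mathematical Methods of Operations Research 50:449–461

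[9] Papadimitriou CH (1985) Games against nature. Journal of Computer and System Sciences 31:288–301

[10] Papadimitriou CH, Tsitsiklis JN (1999) The complexity of optimal queuing network control. Mathematics of Operations Research 24:293–305

[11] Stockmeyer LJ, Meyer AR (1973) Word problems requiring exponential time. Proceedings of the 5th ACM Symposium on Theory of Computing, pp. 1–9

[12] Travers S (2006) The complexity of membership problems for circuits over sets of integers. Theoretical Computer Science 369:211–229

[13] Varaiya P, Walrand J, Buyukkoc C (1985) Extensions of the multiarmed bandit problem: the discounted case. IEEE Transactions on Automatic Control 30:426–439

[14] Weber RR (1992) On the Gittins index for multiarmed bandits. The Annals of Applied Probability 2:1024–1033
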